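\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inn}{in}
\DeclareMathOperator{\out}{out}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\begin{document}

\title{First-choice-maximal stable roommates matchings\\ on planar and minor-free graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finding a stable roommates matching with as many first choices as possible is hard. Simola and Manlove showed that it has no constant-factor approximation unless P=NP, and their exact algorithm takes $O(n^{k+2})$ time for $n$ agents and $k$ first choices. We ask what happens when the graph of acceptable pairs is planar.

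We show that if this graph is planar, or excludes any fixed minor, then the problem can be solved in $n^{O(\sqrt{k})}$ time. On the same graphs it can be approximated within $1-\varepsilon$ in $n^{O(\log^3 n/\varepsilon)}$ time. The preference lists are strict and may have any length. The exact algorithm extends to any initial part of the rank-maximal profile.

We also show that the problem remains W[1]-hard on planar graphs with lists of length at most 4, and that the exponent $O(\sqrt{k})$ is optimal there under the Exponential Time Hypothesis. Under that hypothesis, this determines the order of the best exponent for every minor-closed class of graphs: it is constant, $\sqrt{k}$ or $k$.
\end{abstract}

\section{Introduction}

An instance of the Stable Roommates problem with Incomplete lists (SRI) has $n$ agents, each of whom ranks some of the others in strict order. The agents are to be paired so that no two of them would both rather be with each other. There may be many such stable matchings. One way to choose between them is to maximise the number of agents who get their first choice. This problem is called FC-SRI. It is also the first step towards a rank-maximal stable matching, which goes on to maximise the second choices, the third choices and so on.

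Simola and Manlove \cite{SM} reduced independent set to FC-SRI. They concluded that FC-SRI has no constant-factor approximation unless P=NP, and that it is W[1]-hard with respect to the number $k$ of first choices. They gave an $O(n^{k+2})$-time algorithm. They also looked for an easier case by limiting \emph{how many} agents one may find acceptable, and found that the problem is NP-hard already with lists of length 3.

We instead limit \emph{which} agents may find each other acceptable. If only geographical neighbours can be paired, as when adjacent districts share a facility, then the acceptable pairs form a planar graph. Does this make it easier to maximise the first choices?

Independent set on planar graphs is fixed-parameter tractable and has an efficient approximation scheme \cite{Baker}, so the reduction from independent set gives no evidence against such algorithms. However, the usual methods for planar graphs do not carry over. Deleting a few agents can change which matchings are stable. Also, granting one first choice can dictate the partners of agents who are arbitrarily far away.

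We show that planarity helps, and we determine by how much. On planar graphs, and on graphs excluding any fixed minor, FC-SRI can be solved in $n^{O(\sqrt k)}$ time (Theorem~\ref{thm:exact}) and has a quasi-polynomial-time approximation scheme (Theorem~\ref{thm:qptas}). Under standard assumptions neither is possible on general graphs. On the other hand, FC-SRI is W[1]-hard on planar graphs with lists of length at most 4. It has no $f(k)n^{o(\sqrt k)}$-time algorithm there unless the Exponential Time Hypothesis (ETH) fails (Theorem~\ref{thm:hard}).

Both algorithms come from one separator theorem (Theorem~\ref{thm:sep}). Suppose that $k$ agents have been promised particular partners, and that some stable matching keeps these promises. Then we can cut the instance in half by fixing the partners of a set of agents, without breaking any promise. This set may be very large. Nevertheless, the set and its partners can be picked from $n^{O(\sqrt k)}$ candidates, which we compute without knowing the promises.

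Section~\ref{sec:background} covers earlier work and definitions. Section~\ref{sec:hard} contains the hardness proof and Section~\ref{sec:sep} the separator theorem. Sections~\ref{sec:exact} and~\ref{sec:approx} give the exact and approximation algorithms. Section~\ref{sec:conclusions} combines the results and lists some open questions.

\section{Background}\label{sec:background}

\subsection{Stable Roommates problem}

The problem is due to Gale and Shapley \cite{GS}, who observed that a stable matching need not exist. Irving's algorithm \cite{Irving,GI} decides in polynomial time whether one does, and finds one if so. We therefore consider only instances that have a stable matching.

The stable matchings of an instance can be described by a 2-SAT formula, as shown by Gusfield and by Feder \cite{GI,Feder}. Prosser \cite{Prosser} gave a constraint model with one variable per agent, holding the rank of that agent's partner. The formulation in Section~\ref{sec:formulation} combines these two ideas.

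\subsection{Hardness results and approximability}

Cooper \cite{Cooper} proved that FC-SRI and rank-maximal SRI are NP-hard. Simola and Manlove \cite{SM} proved the results described above, and Glitzner and Manlove \cite{GM} transferred their inapproximability result to stable partitions. Cheng and Rosenbaum \cite{CR} gave a fixed-parameter algorithm for optimal stable matchings. Its parameter measures how far an instance is from having the structure of a marriage instance.

Restrictions on the graph of acceptable pairs have been studied for problems with ties, for example by Adil et al.\ \cite{Adil} and Bredereck et al.\ \cite{BHKN}. We do not know of earlier algorithms for FC-SRI that exploit planarity or an excluded minor.

\subsection{Separators and Voronoi diagrams}

The work closest to ours in method concerns packing disjoint objects. Adamaszek, Har-Peled and Wiese \cite{AHW} gave a quasi-polynomial-time approximation scheme for packing polygons, by guessing a simple separator of the unknown solution. Marx and Pilipczuk \cite{MP} find $k$ disjoint members of a given family of connected subgraphs of a planar graph in $n^{O(\sqrt k)}$ time. They guess a separator of the Voronoi diagram of the solution. Pilipczuk, van Leeuwen and Wiese \cite{PLW} combined this with sampling to obtain an approximation scheme. More recently, Bonnet and Chang \cite{BC} gave a quasi-polynomial-time approximation scheme for independent set in graphs whose separators are strongly sublinear in the number of edges.

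We take from \cite{AHW,MP,PLW} the plan of guessing a separator of the solution, or of a random sample of it. There are two new difficulties. First, the sets of agents affected by two compatible first choices can overlap, so there are no disjoint objects around which to draw a diagram. We build the diagram from chains of implications instead. Second, their separators are closed curves, which are not available in minor-free graphs. We refine the diagram until every cell has boundedly many neighbours, and use whole cells as the separator.

\subsection{Formal definitions}

\begin{definition}
In an instance of SRI, each agent strictly ranks the agents they find \emph{acceptable}. Acceptability is mutual, and the acceptable pairs are the edges of the \emph{acceptability graph}. We write $\rank(a,b)$ for the position of $b$ in the list of $a$. A matching $M$ of this graph is \emph{stable} if there is no edge $\{a,b\}\notin M$ such that each of $a$ and $b$ is unmatched or prefers the other to their partner. A \emph{stable pair} is a pair that belongs to some stable matching.
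\end{definition}

\begin{definition}[\cite{SM}]
The \emph{profile} of $M$ is $\langle p_1,p_2,\dots\rangle$, where $p_i$ counts the matched agents $a$ with $\rank(a,M(a))=i$. FC-SRI asks for a stable matching maximising $p_1$. FC-DEC-SRI asks, given $k\ge1$, whether some stable matching has $p_1\ge k$. A stable matching is \emph{rank-maximal} if no stable matching has a lexicographically larger profile.
\end{definition}

We use the following known facts.

\begin{lemma}\label{lem:known}
Consider an instance of SRI that has a stable matching.
\begin{enumerate}
\item[(a)] All stable matchings match the same set $A^*$ of agents \cite[Theorem 4.5.2]{GI}.
\item[(b)] If $M$ and $M'$ are stable and $\{a,b\}\in M\setminus M'$, then one of $a,b$ prefers $M$ and the other prefers $M'$ \cite[Lemma 4.3.9]{GI}.
\item[(c)] Whether a pair is stable can be decided in polynomial time \cite{FIM}.
\end{enumerate}
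\end{lemma}

A graph is \emph{$K_h$-minor-free} if $K_h$ cannot be obtained from a subgraph of it by contracting edges. Planar graphs are $K_5$-minor-free. Throughout, $h\ge3$ is fixed and hidden constants may depend on it. For vertex weights $\mu$, we write $\mu(X)$ for the total weight of a set $X$.

\begin{lemma}\label{lem:minor}
Let $\Gamma$ be a $K_h$-minor-free graph with $m$ vertices.
\begin{enumerate}
\item[(a)] The average degree of $\Gamma$ is bounded by a constant depending only on $h$ \cite{Mader}.
\item[(b)] For any non-negative vertex weights, one can remove at most $h^{3/2}\sqrt m$ vertices so that every remaining component has at most half of the total weight \cite{AST}.
\end{enumerate}
\end{lemma}

\section{Hardness proof}\label{sec:hard}

\begin{theorem}\label{thm:hard}
Restrict FC-SRI and FC-DEC-SRI to planar acceptability graphs and preference lists of length at most 4.
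\begin{enumerate}
\item[(a)] FC-DEC-SRI is W[1]-hard with respect to $k$.
\item[(b)] Unless ETH fails, FC-DEC-SRI has no $f(k)n^{o(\sqrt k)}$-time algorithm for any computable $f$.
\item[(c)] Unless FPT=W[1], FC-SRI has no scheme that gives a $(1-\varepsilon)$-approximation in $f(1/\varepsilon)n^{O(1)}$ time for a computable $f$.
\end{enumerate}
\end{theorem}

We reduce from the following problem.

\begin{definition}
In \textsc{Rectangle Packing} we are given axis-parallel rectangles in fixed positions in the plane and an integer $k$. We must decide whether $k$ of the rectangles are pairwise disjoint.
\end{definition}

Even for unit squares, this problem is W[1]-hard \cite{Marx} and has no $f(k)n^{o(\sqrt k)}$-time algorithm unless ETH fails \cite{MS}. Like the reductions in \cite{CIM,SM}, ours represents each choice by an even cycle that can be matched in two ways. As in \cite{SM}, most agents are given an unattainable first choice. The new feature is that two cycles exclude each other by crossing.

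\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Perturb the rectangles, without changing which ones intersect, so that no two sides lie on a common line. Then discard every rectangle that contains another. This does not change the largest number of disjoint rectangles. Two rectangles now intersect exactly when their boundaries do. Every common point of two boundaries is a proper crossing and lies on no third boundary.

Orient each boundary curve. Mark all the crossings, and mark three more points on every arc between consecutive crossings and on every curve without crossings. For each marked point $p$, create two mutually acceptable agents, called a \emph{base pair}. For each curve $\gamma$ through $p$, name one of them $\inn(p,\gamma)$ and the other $\out(p,\gamma)$. If $\gamma$ and $\gamma'$ cross at $p$, choose the names so that
\[
\inn(p,\gamma)=\out(p,\gamma')\qquad\text{and}\qquad\out(p,\gamma)=\inn(p,\gamma').
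\]
Whenever $p'$ is the marked point after $p$ on $\gamma$, add an acceptable pair called a \emph{link} of $\gamma$, with \emph{tail} $\out(p,\gamma)$ and \emph{head} $\inn(p',\gamma)$. Each agent has at most one incoming link and at most one outgoing link.

On each curve $\gamma$, choose one marked point $p$ that is not a crossing and call $\inn(p,\gamma)$ the \emph{leader} of $\gamma$. Every agent $a$ created so far who is not a leader gets six private agents, with the following lists (indices modulo 3):
\[
y_i:\ y_{i+1}\ \ z_i\ \ y_{i-1},\qquad\qquad z_i:\ z_{i+1}\ \ y_i\ \ z_{i-1}\qquad(i=1,2,3).
\]
We append $a$ to the end of the list of $y_1$. The list of an agent $a$ in a base pair is as follows, where entries that do not exist are omitted:
\[
a:\quad y_1,\quad\text{tail of the incoming link},\quad\text{base partner},\quad\text{head of the outgoing link}.
\]

All lists have length at most 4. At a crossing, each of the two agents is incident with one arc of $\gamma$ and one arc of $\gamma'$. These two arcs are consecutive around the crossing, so the point can be expanded into an edge within the plane. Each group of private agents forms a triangular prism attached by a single edge. Hence the acceptability graph is planar.

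\begin{claim}\label{cl:prism}
Every stable matching contains all the pairs $\{y_i,z_i\}$.
\end{claim}
\begin{proof}
Agent $y_i$ is the first choice of $y_{i-1}$, so $y_i$ gets $y_{i-1}$ or someone better. The same holds for $z_i$. The six agents are therefore matched among themselves. Any other perfect matching of the prism contains $\{y_i,y_{i+1}\}$ and $\{z_i,z_{i+1}\}$ for some $i$, and is blocked by $\{y_{i+1},z_{i+1}\}$.
\end{proof}

For a set $S$ of pairwise disjoint curves, let $M_S$ consist of the links of the curves in $S$, the base pairs at all points not on these curves, and all the pairs $\{y_i,z_i\}$.

\begin{claim}
The stable matchings are exactly the matchings $M_S$.
\end{claim}
\begin{proof}
Each $M_S$ is a perfect matching. An unused link does not block it, because it is the last choice of its tail. An unused base pair does not block it, because one of its agents is matched along their incoming link. Every other unused edge is ranked third or fourth by a private agent who has their second choice. So $M_S$ is stable.

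Now let $M$ be stable. It is perfect by Lemma~\ref{lem:known}(a). Suppose it contains a link of $\gamma$, with head $\inn(p,\gamma)$. This agent prefers $M$ to $M_\emptyset$, so by Lemma~\ref{lem:known}(b) the agent $\out(p,\gamma)$ prefers $M_\emptyset$ to $M$. Hence $M$ contains the next link of $\gamma$, and by repetition it contains all links of $\gamma$. Let $S$ be the set of curves whose links are in $M$. No two of them cross, as the agents at the crossing would be matched twice. By Claim~\ref{cl:prism}, the agents at all other marked points can only be matched in their base pairs. So $M=M_S$.
\end{proof}

The agents who get their first choice in $M_S$ are exactly the leaders of the curves in $S$. Thus there are $k$ disjoint rectangles if and only if some stable matching has at least $k$ first choices. The construction takes polynomial time, which proves (a) and (b). A $(1-\varepsilon)$-approximation with $\varepsilon=1/(2k)$ decides whether the optimum is at least $k$, so (c) follows from (a).
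\end{proof}

\section{Separators for stable matchings}\label{sec:sep}

\subsection{A constraint formulation}\label{sec:formulation}

Our algorithms repeatedly fix the partners of some agents. We work with a class of constraint systems that is closed under this operation.

\begin{definition}
A \emph{rank system} $\Phi$ on a graph $G=(V,E)$ has a variable $r(a)\in\{1,\dots,L\}$ for each $a\in V$. A \emph{literal at $a$} is a statement $r(a)\le i$ or its negation $r(a)>i$, where $0\le i\le L$. Each constraint is a clause $x\vee y$, where $x$ and $y$ are literals at equal or adjacent vertices. A \emph{solution} is an assignment satisfying all the clauses. The \emph{size} of $\Phi$ is $N=|V|+L$.
\end{definition}

\begin{lemma}\label{lem:model}
Given an instance of SRI that has a stable matching and has acceptability graph $G$, we can construct in polynomial time a rank system on $G[A^*]$ with $L=n$ whose solutions are exactly the functions $a\mapsto\rank(a,M(a))$ of the stable matchings $M$.
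\end{lemma}

\begin{proof}
We use three kinds of clauses. In the last two, $(a,b)$ is an ordered pair of agents of $A^*$, with $i=\rank(a,b)$ and $j=\rank(b,a)$.
\begin{align}
r(a)<i\ &\vee\ r(a)>i &&\text{if $a$ has no stable partner of rank $i$,}\label{c1}\\
r(a)\le i\ &\vee\ r(b)<j &&\text{if $\{a,b\}$ is acceptable,}\label{c2}\\
r(a)>i\ &\vee\ r(b)\ge j &&\text{if $\{a,b\}$ is a stable pair.}\label{c3}
\end{align}
A stable matching satisfies \eqref{c1} trivially, \eqref{c2} by stability and \eqref{c3} by Lemma~\ref{lem:known}(b).

Conversely, let $r$ be a solution and let $r(a)=i$. By \eqref{c1}, the $i$th choice $b$ of $a$ is a stable partner of $a$. Clause \eqref{c3} gives $r(b)\ge j$, and clause \eqref{c2} for $(b,a)$ gives $r(b)\le j$. So $r$ describes a perfect matching of $A^*$. By \eqref{c2}, no pair inside $A^*$ blocks it. If $b\notin A^*$, then every neighbour of $b$ is in $A^*$ and prefers each of their stable partners to $b$. So $b$ is in no blocking pair either.
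\end{proof}

We regard a rank system as a 2-SAT formula in the Boolean variables $r(a)\le i$. To do so we always include the clauses $r(a)>i\vee r(a)\le i+1$ for $0\le i<L$, and the unit clauses $r(a)>0$ and $r(a)\le L$. A unit clause $x$ is read as $x\vee x$.

Each clause $x\vee y$ gives two implications, from $\neg x$ to $y$ and from $\neg y$ to $x$. Write $x\Rightarrow y$ if a possibly empty chain of implications leads from $x$ to $y$. For a set $Q$ of literals, let $\cl(Q)$ be the set of all $y$ with $x\Rightarrow y$ for some $x\in Q$. Call $Q$ \emph{consistent} if some solution satisfies it. The next lemma is the standard propagation argument for 2-SAT \cite{EIS}.

\begin{lemma}\label{lem:2sat}
Let $r_0$ be a solution of $\Phi$. A set $Q$ of literals is consistent if and only if there are no $x,y\in Q$, possibly equal, with $x\Rightarrow\neg y$. In that case we obtain a solution $r_Q$ by making $\cl(Q)$ true and giving all other Boolean variables their values under $r_0$.
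\end{lemma}

\begin{proof}
The condition is clearly necessary. If it holds, then $\cl(Q)$ does not contain both $z$ and $\neg z$, since $x\Rightarrow z$ and $y\Rightarrow\neg z$ would give $x\Rightarrow\neg y$. If making $\cl(Q)$ true falsifies a literal of a clause, then the other literal is in $\cl(Q)$. Every other clause keeps the literal that satisfied it under $r_0$.
\end{proof}

A \emph{demand} is a statement $r(a)=i$, which we identify with the two literals $r(a)\le i$ and $r(a)>i-1$. A \emph{partial assignment} $\sigma$ is a set of demands at distinct vertices. We write $|\sigma|$ for the number of its demands and $\dom\sigma$ for the set of their vertices.

If $\sigma$ is consistent, substituting its values gives a rank system $\Phi/\sigma$ on $G-\dom\sigma$. Its solutions are exactly the ways of extending $\sigma$ to a solution of $\Phi$. They can be chosen independently on the components of $G-\dom\sigma$.

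\begin{definition}
A \emph{$(k,\lambda)$-family} for $\Phi$ is a set $\mathcal F$ of consistent partial assignments with the following property. For every consistent partial assignment $Q$ with $|Q|\le k$ and all weights $\mu:V\to\mathbb R_{\ge0}$, there is $\sigma\in\mathcal F$ such that
\begin{enumerate}
\item[(i)] $\sigma\cup Q$ is consistent, and
\item[(ii)] every component of $G-\dom\sigma$ has weight at most $\lambda\mu(V)$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:sep}
Given $k\ge1$ and a satisfiable rank system of size $N$ on a $K_h$-minor-free graph, we can compute a $(k,\frac12)$-family in $N^{O(\sqrt k)}$ time.
\end{theorem}

\subsection{Graphs of bounded degree}

The main step is the following case.

\begin{lemma}\label{lem:bounded}
Fix $h$, $\Delta$ and $0<\lambda<1$. Given $k\ge1$ and a satisfiable rank system of size $N$ on a $K_h$-minor-free graph $G$ of maximum degree at most $\Delta$, we can compute a $(k,\lambda)$-family in $N^{O(\sqrt k)}$ time.
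\end{lemma}

\begin{proof}
We may assume that $G$ is connected. Otherwise we join its components in a chain, which increases $\Delta$ by at most 2 and creates no $K_h$ minor.

Compute a solution $r_0$, and call a literal a \emph{move} if it is false under $r_0$. We build a digraph $D$. Its \emph{nodes} are the moves, together with one dummy node $\top_a$ at each vertex $a$. The word \emph{vertex} will always refer to $G$. Extend $\Rightarrow$ by declaring $x\Rightarrow\top_a$ for all nodes $x$ and vertices $a$. This relation on the nodes is reflexive and transitive. There is an arc from $x$ to $y$ if $x\Rightarrow y$ and the two nodes are at adjacent vertices.

Number the nodes $1,2,\dots$ so that $x$ comes before $y$ whenever $x\Rightarrow y$ and $y\not\Rightarrow x$. Give the $j$th node length $2^j$. The length $|W|$ of a walk $W$ is the sum of the lengths of its nodes, counted with multiplicity. There are $O(N^2)$ nodes, so shortest walks can be computed in polynomial time.

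So far nothing depends on $Q$ or $\mu$. We now fix a consistent $Q$ with $|Q|\le k$ and weights $\mu$. We will find a suitable $\sigma$, and then show that it can be recovered from $O(\sqrt k)$ nodes of $D$.

\medskip\noindent\textbf{A spanning forest.}
The \emph{sources} are the moves among the literals of $Q$, together with one arbitrary dummy node. Each demand contains at most one move, so there are at most $k+1$ sources. A node is \emph{active} if it can be reached from a source in $D$. All dummy nodes are active, because $G$ is connected. Every active move is in $\cl(Q)$, and so is true under the solution $r_Q$ of Lemma~\ref{lem:2sat}.

For each vertex $a$, let $P_a$ be a shortest walk that starts at a source and ends in a node at $a$. Let $d(a)$ be its length and $x_a$ its last node. The lengths were chosen to make the following claim true.

\begin{claim}\label{cl:strongest}
We have $x_a\Rightarrow y$ for every active node $y$ at $a$. Moreover, a move $y$ at $a$ is true under $r_Q$ if and only if $x_a\Rightarrow y$. In particular, $r_Q(a)$ can be computed from $x_a$ without knowing $Q$.
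\end{claim}
\begin{proof}
Active moves at $a$ are true for $r_Q(a)$ and false for $r_0(a)$. They are therefore all upper bounds or all lower bounds. Hence any two active nodes at $a$ are comparable under $\Rightarrow$.

Suppose that $y$ is active at $a$ and $x_a\not\Rightarrow y$, so that $y\Rightarrow x_a$. Take a walk from a source to $y$ without repeated nodes. Each node $z$ on it satisfies $z\Rightarrow y$, and hence $z\Rightarrow x_a$ and $x_a\not\Rightarrow z$. All these nodes are numbered before $x_a$, so their total length is less than the length of the single node $x_a$. This contradicts the choice of $P_a$.

Now let $y$ be a move at $a$. If $x_a\Rightarrow y$, then $x_a$ is an active move, so $y\in\cl(Q)$. Conversely, if $y$ is true under $r_Q$, then a chain of implications leads from a literal of $Q$ to $y$. Every literal in the chain is a move, since $r_0$ is a solution and falsifies $y$. Split the chain into maximal runs of literals at the same vertex, and keep the first literal of each run. This gives a walk in $D$ from a source to a node $y'$ at $a$ with $y'\Rightarrow y$. Thus $x_a\Rightarrow y'\Rightarrow y$.

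Finally, every Boolean variable has exactly one literal that is a move. So the truth values of the moves at $a$ determine $r_Q(a)$.
\end{proof}

\begin{claim}\label{cl:exchange}
Let $W$ be a walk from a source, and let $W'$ be an initial segment of $W$ ending at a vertex $b$. Replacing $W'$ by $P_b$ gives a walk that ends at the same vertex as $W$.
\end{claim}
\begin{proof}
The last node $y$ of $W'$ is active, so $x_b\Rightarrow y$. Both nodes are at $b$, so every out-neighbour of $y$ is an out-neighbour of $x_b$.
\end{proof}

By Claim~\ref{cl:exchange}, an initial segment of a shortest walk to $a$ has length exactly $d(b)$ if it ends at $b$. It follows that $P_a$ is unique. Indeed, it repeats no node, so the binary expansion of $d(a)$ determines its nodes, and the values $d(b)$ at their vertices determine their order. Consequently, an initial segment of $P_a$ that ends at $b$ is equal to $P_b$.

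If $P_a$ has more than one node, let the \emph{parent} of $a$ be the vertex of its second-last node. This defines a rooted spanning forest of $G$. It has at most $k+1$ roots, since $P_a$ is a single source when $a$ is a root. We count each vertex as its own ancestor and descendant. Then $u$ is an ancestor of $a$ exactly when $P_u$ is an initial segment of $P_a$.

\medskip\noindent\textbf{Cells with few neighbours.}
Let $U$ be a set of vertices containing all the roots. For $u\in U$, the \emph{cell} $C(u)$ consists of the vertices whose nearest ancestor in $U$ is $u$. The cells are connected and partition $V$. Contracting them gives a simple $K_h$-minor-free graph $\Gamma$ with vertex set $U$.

\begin{claim}\label{cl:refine}
We can choose $U$ so that $|U|\le2k+2$ and the maximum degree of $\Gamma$ is bounded by a constant depending only on $h$ and $\Delta$.
\end{claim}
\begin{proof}
Let the positive integer $g$ bound the average degree of $K_h$-minor-free graphs. Start with $U$ equal to the set of roots.

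Suppose that a cell $C(u)$ has at least $2g(\Delta+1)$ neighbouring cells. Mark one edge from $C(u)$ to each of them. For $v\in C(u)$, let $s(v)$ count the marked edges whose end in $C(u)$ is a descendant of $v$. Choose a deepest $v\in C(u)$ with $s(v)\ge2g$. A marked edge at $v$ contributes 1 to $s(v)$, and a child of $v$ contributes less than $2g$. So $s(v)\le2g\Delta$, and in particular $v\ne u$. Add $v$ to $U$. This splits $C(u)$ into two cells, each with at least $2g$ neighbours. The number of neighbours of any other cell does not decrease.

Repeat this step for as long as possible. At all times, every cell except the original trees that have not been split has at least $2g$ neighbours. Summing the degrees of $\Gamma$ gives
\[
2g(|U|-k-1)\le g|U|.
\]
So $|U|\le2k+2$ throughout. The process therefore stops, and then all degrees are less than $2g(\Delta+1)$.
\end{proof}

Give $u\in U$ the weight $\mu(C(u))$. For $\lceil\log_2(1/\lambda)\rceil$ rounds, apply Lemma~\ref{lem:minor}(b) to every remaining component of $\Gamma$ of weight more than $\lambda\mu(V)$. Each round treats fewer than $1/\lambda$ components. We obtain a set $Z\subseteq U$ of size $O(\sqrt k)$ such that every component of $\Gamma-Z$ has weight at most $\lambda\mu(V)$.

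Let $\sigma$ be the restriction of $r_Q$ to $\bigcup_{u\in Z}C(u)$. It satisfies (ii) by the choice of $Z$. It satisfies (i) because $r_Q$ satisfies both $\sigma$ and $Q$.

\medskip\noindent\textbf{Recovering the separator.}
The \emph{name} of $u\in U$ is the pair consisting of the first and last nodes of $P_u$. For a vertex $a$, let $f_u(a)$ be the minimum length of a walk that begins with $P_u$ and ends at $a$.

The name of $u$ suffices to compute $d(u)$, which is the shortest length of a walk from its first node to its second. It then suffices to compute $f_u(a)$, and the last node of a walk attaining $f_u(a)$, by a shortest-path computation from $x_u$. Say that $u$ \emph{beats} $v$ at $a$ if
\[
f_u(a)<f_v(a),\qquad\text{or}\qquad f_u(a)=f_v(a)\text{ and }d(u)>d(v).
\]

\begin{claim}\label{cl:decode}
Let $u\in U$. If $a\in C(u)$, then $u$ beats every other member of $U$ at $a$, and the only walk attaining $f_u(a)$ is $P_a$. If $a\notin C(u)$, then some neighbour of $u$ in $\Gamma$ beats $u$ at $a$.
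\end{claim}
\begin{proof}
By the uniqueness of $P_a$, we have $f_v(a)\ge d(a)$ for all $v\in U$, with equality exactly when $v$ is an ancestor of $a$. If $a\in C(u)$, then $u$ has the largest value of $d$ among these ancestors. This proves the first statement.

Let $a\notin C(u)$, and let $W$ attain $f_u(a)$. Follow $W$ beyond $P_u$ until it first reaches a vertex $b\notin C(u)$. Let $W'$ be the initial segment of $W$ up to that point. Then $b\in C(v)$ for a neighbour $v$ of $u$ in $\Gamma$. By Claim~\ref{cl:exchange} we may replace $W'$ by $P_b$, which begins with $P_v$. Hence
\[
f_v(a)\le f_u(a)-|W'|+d(b)\le f_u(a).
\]
If $f_v(a)=f_u(a)$, then $|W'|=d(b)$ and so $W'=P_b$. In that case $u$ is an ancestor of $b$. Since $b\in C(v)$, it is a proper ancestor of $v$, and $d(v)>d(u)$. In both cases $v$ beats $u$ at $a$.
\end{proof}

Suppose we are given the names of the members of $Z$, and separately the names of their other neighbours in $\Gamma$. By Claim~\ref{cl:refine} these are $O(\sqrt k)$ names. By Claim~\ref{cl:decode}, the cell of $u\in Z$ is the set of vertices at which $u$ beats all the other named members of $U$. For each vertex $a$ of this cell we obtain $x_a$, and then $r_Q(a)$ by Claim~\ref{cl:strongest}. This recovers $\sigma$ in polynomial time, without using $Q$ or $\mu$.

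The algorithm runs this procedure on all $N^{O(\sqrt k)}$ possible pairs of lists of names. It keeps every output that is a consistent partial assignment. The outputs kept form a $(k,\lambda)$-family.
\end{proof}

\subsection{Graphs of unbounded degree}

In a planar graph we can replace each vertex by a path of vertices of degree at most 3, all holding the same value. For an arbitrary excluded minor we do this inside the pieces given by the graph minor structure theorem.

\begin{definition}
A graph $H$ is \emph{$c$-nearly embeddable} if $H=H_0\cup H_1\cup\dots\cup H_s$ with $s\le c$, where the following hold. The graph $H_0$ is embedded in a surface of Euler genus at most $c$. The graphs $H_1,\dots,H_s$ are pairwise disjoint and are associated with disjoint closed discs in the surface. The disc of $H_i$ meets $H_0$ exactly in the vertices $v_1,\dots,v_t$ of $H_0\cap H_i$, which lie on its boundary in this order. Finally, $H_i$ has a path decomposition $B_1,\dots,B_t$ with $v_j\in B_j$ and $|B_j|\le c$ for all $j$.
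\end{definition}

The \emph{torso} $H_B$ of a bag $B$ in a tree decomposition of $G$ is obtained from $G[B]$ by making the intersection of $B$ with each adjacent bag a clique. We use the following two published results.

\begin{lemma}\label{lem:structure}
\begin{enumerate}
\item[(a)] For every $h$ there is $c\ge1$ such that every $K_h$-minor-free graph has a tree decomposition with the following properties. Adjacent bags share at most $c$ vertices, and each bag $B$ has a subset $Y_B$ of size at most $c$ such that $H_B-Y_B$ is $c$-nearly embeddable \cite{RS16}. The decomposition, the sets $Y_B$ and the near embeddings can be computed in polynomial time \cite{DHK,GKR}.
\item[(b)] For every $c$ there is $h'$ such that all $c$-nearly embeddable graphs are $K_{h'}$-minor-free \cite{JW}.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:near}
Fix $c\ge1$ and $0<\lambda<1$. Given $k\ge1$, a graph $H$ with a $c$-near embedding and a satisfiable rank system of size $N$ on $H$, we can compute a $(k,\lambda)$-family in $N^{O(\sqrt k)}$ time.
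\end{lemma}

\begin{proof}
We split the vertices of $H$ in two steps. First consider each $H_i$ with $i\ge1$. Replace each vertex $a$ by a path of copies $a^j$, one for each bag $B_j$ containing $a$. Replace each edge $\{a,b\}$ of $H_i$ by one edge $\{a^j,b^j\}$, where $B_j$ contains both ends. The $j$th copy of $v_j$ takes the place of $v_j$ in $H_0$. The new $H_i$ has maximum degree at most $c+1$. It has a path decomposition whose $j$th bag holds the at most $2c$ copies with superscript $j$ or $j+1$.

Second, attach to each vertex of $H_0$ a path drawn close to it, with one new vertex for each incident edge of $H_0$. Move the ends of these edges to the new vertices, in the order in which they occur around the old vertex. For a vertex on the boundary of a disc, start this order at the disc and draw the path outside it.

The resulting graph $H'$ is $2c$-nearly embeddable and has maximum degree at most $c+2$. Each vertex $a$ of $H$ has become a tree $T_a$, and each edge $\{a,b\}$ has become an edge between $T_a$ and $T_b$.

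We define a rank system on $H'$. For each edge $\{u,v\}$ of a tree $T_a$, require $r(u)\le i$ to be equivalent to $r(v)\le i$ for all $i$. Move every original clause to a corresponding vertex or edge of $H'$. The new system has size $N^{O(1)}$, and its solutions correspond one-to-one to those of the old system. By Lemma~\ref{lem:structure}(b), we can apply Lemma~\ref{lem:bounded} to it.

Convert each member $\sigma'$ of the resulting family into a partial assignment $\sigma$ on $H$, by fixing $a$ to the same value whenever $\sigma'$ fixes a vertex of $T_a$. Given $Q$ and $\mu$ on $H$, place the demand and the weight of $a$ on one vertex of $T_a$, and take a suitable $\sigma'$. Then $\sigma\cup Q$ is consistent. Every component of $H-\dom\sigma$ corresponds to a connected subgraph of $H'-\dom\sigma'$ of the same weight, so (ii) also holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
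Let $\Phi$ be the system and $G=(V,E)$ its graph. Compute the decomposition of Lemma~\ref{lem:structure}(a). For a bag $B$ and a component $K$ of $G-B$, let $\partial K$ be the set of neighbours of $K$ in $B$. It lies in the intersection of $B$ with one adjacent bag. So it is a clique of $H_B$ with at most $c$ vertices.

Define a rank system $\Phi_B$ on $H_B$. It has the clause $\neg x\vee y$ whenever $x\Rightarrow y$ in $\Phi$ and the literals $x,y$ are at equal or adjacent vertices of $H_B$. Every solution of $\Phi$ restricts to a solution of $\Phi_B$. A chain of implications of $\Phi$ that passes from $B$ through a component $K$ and back leaves and returns at vertices of $\partial K$. Hence $\Phi$ and $\Phi_B$ define the same relation $\Rightarrow$ on the literals at $B$. By Lemma~\ref{lem:2sat}, a set of demands in $B$ is consistent for $\Phi$ if and only if it is consistent for $\Phi_B$.

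The algorithm considers every bag $B$ and every consistent assignment $\tau$ with domain $Y_B$. There are polynomially many choices. For each, it uses Lemma~\ref{lem:near} to compute a $(ck,\frac1{2c})$-family for $\Phi_B/\tau$. It outputs $\tau\cup\sigma$ for every member $\sigma$ of that family. All outputs are consistent, and the time is $N^{O(\sqrt k)}$.

Now let $Q$ and $\mu$ be given, and let $r$ be a solution satisfying $Q$. As in any tree decomposition, there is a bag $B$ such that every component of $G-B$ has weight at most $\mu(V)/2$. Let $\tau$ be the restriction of $r$ to $Y_B$. Let $Q'$ be the restriction of $r$ to the union of $B\cap\dom Q$ and the sets $\partial K$ of the components $K$ that meet $\dom Q$. Then $|Q'|\le ck$. For $a\in B\setminus Y_B$ put
\[
\mu'(a)=\mu(a)+\sum_{K:\,a\in\partial K}\mu(K).
\]
These weights sum to at most $c\mu(V)$. Take the member $\sigma$ of the family for $\Phi_B/\tau$ that is provided for $\mu'$ and the demands of $Q'$ outside $Y_B$.

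For (i), the set $\tau\cup\sigma\cup Q'$ is consistent, so some solution $r'$ of $\Phi$ satisfies it. On each component $K$ that meets $\dom Q$, replace $r'$ by $r$. The result is still a solution, because $r$ and $r'$ agree on $\partial K$. It satisfies $\tau\cup\sigma\cup Q$.

For (ii), let $C$ be a component of $G-\dom(\tau\cup\sigma)$. If $C$ avoids $B$, then $\mu(C)\le\mu(V)/2$ by the choice of $B$. Otherwise $C\cap B$ is connected in $H_B-Y_B-\dom\sigma$, since the sets $\partial K$ are cliques. Also, every component $K$ that meets $C$ has a neighbour in $C\cap B$. Therefore
\[
\mu(C)\le\mu'(C\cap B)\le\frac{c\mu(V)}{2c}=\frac{\mu(V)}2.\qedhere
\]
\end{proof}

\section{Exact algorithms}\label{sec:exact}

Give each demand $r(a)=i$ a non-negative rational weight $w(a,i)$. The weight of a partial assignment, or of a solution, is the total weight of its demands. Running times omit a factor polynomial in the encoding length of $w$.

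\begin{lemma}\label{lem:best}
Given $k\ge1$ and a satisfiable rank system of size $N$ on a $K_h$-minor-free graph, we can find in $N^{O(\sqrt k)}$ time, for each $j\le k$, a heaviest consistent partial assignment with at most $j$ demands.
\end{lemma}

\begin{proof}
We use recursion on $k$. For $k=0$ the answer is empty. Otherwise compute a $(k,\frac12)$-family $\mathcal F$. For each $\sigma\in\mathcal F$, solve every component of $\Phi/\sigma$ recursively with parameter $\lfloor k/2\rfloor$.

The union of any subset of $\sigma$ with one returned partial assignment from each component is consistent. For each $j\le k$, we find the heaviest such union with at most $j$ demands by the usual knapsack dynamic program. We return the best result over all $\sigma$.

Let $Q$ be optimal for $j$, and let $\mu$ be the indicator function of $\dom Q$. Take $\sigma\in\mathcal F$ satisfying (i) and (ii). By (i), the demands of $Q$ in $\dom\sigma$ belong to $\sigma$, and the other demands are consistent for $\Phi/\sigma$. By (ii), each component contains at most $\lfloor k/2\rfloor$ of them. So the dynamic program finds a union at least as heavy as $Q$.

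The running time satisfies $T(k)\le N^{O(\sqrt k)}(1+T(\lfloor k/2\rfloor))$. Since $\sum_{i\ge0}\sqrt{k/2^i}=O(\sqrt k)$, we get $T(k)=N^{O(\sqrt k)}$.
\end{proof}

\begin{theorem}\label{thm:exact}
Consider instances of SRI that have a stable matching and a $K_h$-minor-free acceptability graph, for fixed $h$.
\begin{enumerate}
\item[(a)] Given $k\ge1$, in $n^{O(\sqrt k)}$ time we can find a stable matching with at least $k$ first choices or report that there is none.
\item[(b)] Let $\langle p_1,p_2,\dots\rangle$ be the rank-maximal profile. Given $j\le n$, we can find a stable matching whose profile begins with $p_1,\dots,p_j$ in $n^{O(\sqrt{K+1})}$ time, where $K=p_1+\dots+p_j$. The value of $K$ need not be known. In particular, $j=1$ solves FC-SRI.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the rank system of Lemma~\ref{lem:model}. By Lemma~\ref{lem:2sat}, a consistent partial assignment extends to a stable matching in polynomial time.

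For (a), let $w(a,1)=1$ and $w(a,i)=0$ for $i>1$. A stable matching with at least $k$ first choices exists exactly when Lemma~\ref{lem:best} finds a partial assignment of weight $k$.

For (b), let $w(a,i)=(n+1)^{j-i}$ for $i\le j$, and $w(a,i)=0$ otherwise. If a partial assignment has $q_i$ demands of rank $i$, then comparing weights is the same as comparing the vectors $q=\langle q_1,\dots,q_j\rangle$ lexicographically. Let $p^{(k)}$ be the vector obtained from a rank-maximal stable matching by keeping only the $\min(k,K)$ agents with the best ranks.

For a consistent partial assignment, $q$ is lexicographically at most $\langle p_1,\dots,p_j\rangle$. Among non-negative vectors with this property and with sum at most $k$, the lexicographically largest is $p^{(k)}$. So Lemma~\ref{lem:best} with parameter $k$ attains $p^{(k)}$. The optimal weight therefore increases strictly up to $k=K$, and is constant afterwards.

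We run the algorithm for $k=1,2,\dots$ until the weight fails to increase, which happens at $k=K+1$. Any stable matching extending the last answer has at least $p_i$ agents of rank $i$ for each $i\le j$. By the maximality of the profile, it has exactly $p_i$.
\end{proof}

\section{Approximability results}\label{sec:approx}

When the optimum is large, we apply Theorem~\ref{thm:sep} to a small sample of an optimal solution, following \cite{AHW,PLW}. A sample of size $s$ leaves only $N^{O(\sqrt s)}$ candidate separators. A union bound, as in Occam's razor \cite{BEHW}, then shows that a candidate consistent with the sample is consistent with most of the solution. The sample is used only in the analysis.

\begin{theorem}\label{thm:qptas}
Consider instances of SRI that have a stable matching and a $K_h$-minor-free acceptability graph, for fixed $h$. Given $0<\varepsilon<1$ and non-negative weights $w(a,i)$, a deterministic algorithm finds in $n^{O(\log^3n/\varepsilon)}$ time a stable matching $M$ for which
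\[
\sum_{a\in A^*}w\bigl(a,\rank(a,M(a))\bigr)
\]
is at least $1-\varepsilon$ times its maximum over all stable matchings. In particular, this holds for the number of first choices.
\end{theorem}

\begin{proof}
Use the rank system of Lemma~\ref{lem:model}. It and all the systems derived from it below have size at most $N=2n$. Let $\beta$ be a constant such that the $(k,\frac12)$-families of Theorem~\ref{thm:sep} have at most $N^{\beta\sqrt k}$ members. Put
\[
t=\lfloor\log_2n\rfloor+1,\qquad\delta=\varepsilon/t,\qquad s=\bigl\lfloor(\beta\ln N/\delta)^2\bigr\rfloor+1.
\]

On a system $\Phi$ with a non-empty graph $G=(V,E)$, the algorithm computes an $(s,\frac12)$-family $\mathcal F$. Call $\sigma\in\mathcal F$ \emph{balanced} if every component of $G-\dom\sigma$ has at most $|V|/2$ vertices. For each balanced $\sigma$, the algorithm solves the components of $\Phi/\sigma$ recursively and joins the answers to $\sigma$. It returns the heaviest solution found.

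\begin{claim}\label{cl:sample}
For every solution $r$ of $\Phi$, some balanced $\sigma\in\mathcal F$ extends to a solution of weight at least $(1-\delta)w(r)$.
\end{claim}
\begin{proof}
A balanced member exists, as we see by taking $Q=\emptyset$ and $\mu\equiv1$. So we may assume that $w(r)>0$. Say that $\sigma$ \emph{excludes} a demand $q$ of $r$ if $\sigma\cup\{q\}$ is inconsistent. Call $\sigma$ \emph{bad} if the demands of $r$ that it excludes have total weight more than $\delta w(r)$.

Draw $s$ demands of $r$ independently, with probabilities proportional to their weights, and let $Q$ be the set drawn. For a fixed bad $\sigma$, the probability that $\sigma\cup Q$ is consistent is at most $(1-\delta)^s\le e^{-\delta s}$. By the choice of $s$,
\[
|\mathcal F|\,e^{-\delta s}\le\exp\bigl(\beta\sqrt s\ln N-\delta s\bigr)<1.
\]
So there is an outcome $Q$ that is consistent with no bad member of $\mathcal F$. The set $Q$ is itself consistent, since $r$ satisfies it. The defining property of $\mathcal F$, with $\mu\equiv1$, gives a balanced $\sigma$ such that $\sigma\cup Q$ is consistent. This $\sigma$ is not bad.

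Let $R$ be the set of demands of $r$ that $\sigma$ does not exclude. Its weight is at least $(1-\delta)w(r)$. Any two literals of $\sigma\cup R$ are satisfied together by some solution. By Lemma~\ref{lem:2sat}, some solution satisfies all of $\sigma\cup R$. As the weights are non-negative, this solution has the required weight.
\end{proof}

By Claim~\ref{cl:sample} and induction on $i$, on a system with fewer than $2^i$ vertices the algorithm achieves at least $(1-\delta)^i$ times the optimum. On the original system it therefore achieves $(1-\delta)^t\ge1-\varepsilon$ times the optimum.

The recursion has depth at most $t$. Each call takes $N^{O(\sqrt s)}$ time and makes $N^{O(\sqrt s)}$ further calls. Since $\sqrt s=O(\log^2n/\varepsilon)$, the total time is $n^{O(\log^3n/\varepsilon)}$.
\end{proof}

\section{Conclusions and future work}\label{sec:conclusions}

Together with known results, our theorems cover every minor-closed class of acceptability graphs.

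\begin{theorem}
Let $\mathcal G$ be a minor-closed class of graphs, and assume ETH. For instances with acceptability graph in $\mathcal G$, the following hold.
\begin{enumerate}
\item If $\mathcal G$ omits some planar graph, then FC-SRI is solvable in polynomial time.
\item If $\mathcal G$ contains all planar graphs but not all graphs, then FC-DEC-SRI is solvable in $n^{O(\sqrt k)}$ time and not in $f(k)n^{o(\sqrt k)}$ time. FC-SRI has a quasi-polynomial-time approximation scheme.
\item If $\mathcal G$ contains all graphs, then FC-DEC-SRI is solvable in $n^{O(k)}$ time and not in $f(k)n^{o(k)}$ time. FC-SRI has no constant-factor approximation in quasi-polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
In the first case $\mathcal G$ has bounded treewidth \cite{RS5}. The system of Lemma~\ref{lem:model} has $n$ values per vertex and constraints only on vertices and edges. Standard dynamic programming over a tree decomposition therefore optimises it in polynomial time.

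In the second case $\mathcal G$ omits some $K_h$, so Theorems~\ref{thm:hard}, \ref{thm:exact} and~\ref{thm:qptas} apply.

The third case follows from \cite{SM}. That paper gives the algorithm, and its reduction from independent set preserves the optimum. Under ETH, independent set has no $f(k)n^{o(k)}$-time algorithm \cite{CHKX}. It is also NP-hard to approximate within any constant factor \cite{Zuckerman}, and ETH rules out quasi-polynomial-time algorithms for NP-hard problems.
\end{proof}

We do not know whether FC-SRI on planar graphs has a polynomial-time approximation scheme. The reduction in Section~\ref{sec:hard} preserves the values of solutions, so such a scheme would also give one for the largest set of disjoint rectangles.

For excluded minors in general, the constants in our exponents come from the structure theorem and are very large. That theorem is not needed for planar graphs, or for minor-free graphs with lists of bounded length. A proof of Theorem~\ref{thm:sep} that avoids it might give an exponent polynomial in $h$.

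Finally, we have used strict preferences and exact stability. Would a similar separator theorem hold for matchings that are allowed a few blocking pairs?

\end{document}
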